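# Two Smooth Objectives or None: The Structure of a Continuously gH-Differentiable Interval Objective and a Sharp Armijo Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article asks when a continuously gH-differentiable interval-valued multiobjective optimization problem (IVMOP, in short) has the same first-order model as a multiobjective problem with $C^1$ objectives. We prove that, near any point where its gH-derivative is not single-valued, the radius of such an interval objective is a folded $C^1$ function. On an open convex domain, the gH-derivative of one interval objective is generated either by two $C^1$ functions or by no family of $C^1$ functions. For locally Lipschitz gH-derivatives, an orientability condition decides which case occurs, and this criterion fails for every Hölder exponent below one. Moreover, for Lipschitz gH-derivatives and objectives bounded below, the Hestenes-Stiefel-type algorithm of Pandey, Upadhyay, Poddar and Stancu-Minasian has a worst-case iteration bound if and only if its Armijo parameter is at most $1/2$. Examples include an IVMOP whose descent cones belong to no smooth multiobjective problem.

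**Keywords:** interval-valued optimization; generalized Hukuhara derivative; multiobjective optimization; real tree; Armijo line search

**MSC:** 90C29; 65G40; 26E25; 26B05; 65K05

## 1. Introduction

In an IVMOP, uncertainty in each objective is described by an interval. Since the work of Ishibuchi and Tanaka [1], interval problems have often been treated by converting them into multiobjective optimization problems (MOPs, in short) (see, [2,3]). The endpoints of the intervals always define such a MOP, but they need not be differentiable.

The generalized Hukuhara (gH, in short) derivative allows nonsmooth endpoints. It goes back to Markov [4], and was developed by Stefanini and Bede [5] and, in several variables, by Stefanini and Arana-Jiménez [6]. Chalco-Cano et al. [7] described it through one-sided derivatives of the endpoints, and Mascarenhas [8] corrected that description. These characterizations concern one point at a time or functions of one variable. Newton and conjugate gradient methods have since been based on gH-derivatives (see, [9–11]).

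In particular, Pandey et al. [10] proposed a Hestenes-Stiefel-type (HS-type, in short) algorithm for all continuously gH-differentiable IVMOPs, as an extension of the methods in [12,13] for smooth MOPs. However, every objective in their four test problems has the form $[\min\{f,g\},\max\{f,g\}]$ with $f,g\in C^1$. For $m$ such objectives, the direction-finding subproblem is exactly that of a smooth MOP with $2m$ objectives. This suggests a question. *Is that an accident of the examples, or does every problem in the class have the first-order model of a smooth MOP? When it does, is the algorithm as efficient as it is on that MOP?*

This article makes three contributions.

- Theorem 1 gives a local normal form. Where the gH-derivative is not single-valued, the radius of a continuously gH-differentiable function is $\varphi\circ f$, with $f\in C^1$ and $\varphi$ a function of one variable whose one-sided slopes are $\pm1$.
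- Theorem 2 shows that, for one such interval objective on an open convex set, either two smooth objectives generate the gH-derivative or no family does. Theorem 3 gives a topological criterion for locally Lipschitz derivatives and shows that Hölder continuity is not enough for it. Both alternatives occur. For two interval objectives, a finite family may exist although four functions do not suffice.
- Theorem 4 shows that the line search of [10] is sensitive to the folds of $\varphi$, which the derivative does not record. For Lipschitz derivatives and an Armijo parameter $\gamma\le1/2$, the usual complexity bound for MOPs (see, [14]) holds. For each $\gamma>1/2$, convergence can be arbitrarily slow, even with the gH-derivative of a fixed strongly convex quadratic.

Several ideas are borrowed from geometric analysis. The condition imposed on the radius is the metric differentiability of Kirchheim [15]. Branching of half-integer powers is familiar for two-valued functions (see, [16]), and Aiex [17] studies differentiable selections of multiple-valued functions of one variable. Factorization of maps of rank one through trees is due to Wenger and Young [18] and Esmayli and Hajłasz [19], and Lemma 4 is a version of it based on the integral criterion of Wenger [20]. The new step in Theorem 2 is to orient the tree and recover a scalar $C^1$ potential. The counterexample in Theorem 3 uses the critical arcs of Whitney [21] and Norton [22]. We are not aware of earlier versions of Theorems 1–3 or of the threshold in Theorem 4.

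Section 2 collects definitions and known results. Section 3 contains the four theorems, Section 4 presents examples, and Section 5 concludes.

## 2. Preliminaries

Throughout, $\Omega\subseteq\mathbb R^n$ is open and convex. For $p,q\in\mathbb R$, we write $[p\vee q]:=[\min\{p,q\},\max\{p,q\}]$. The relation $\le_{LU}$ compares intervals endpoint by endpoint, and $[\underline p,\overline p]\ominus_{gH}[\underline q,\overline q]:=[\underline p-\underline q\vee\overline p-\overline q]$.

An interval-valued function is written as $H=[c-r,c+r]$, with center $c$ and radius $r\ge0$. If $\Delta$ denotes the increment from $u$ to $u'$, then
$$H(u')\ominus_{gH}H(u)=[\Delta c-|\Delta r|,\ \Delta c+|\Delta r|].\tag{1}$$

We use the notion of differentiability from [6], which is also that of [10].

**Definition 1.** *The function $H$ is gH-differentiable at $u$ if $c$ is differentiable at $u$ and there is $\omega(u)\in\mathbb R^n$ such that*
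$$|r(u+z)-r(u)|=|\langle\omega(u),z\rangle|+o(\|z\|).\tag{2}$$
*Its derivative $D_{gH}H(u,v)=[\underline DH(u,v),\overline DH(u,v)]$ then has the endpoints $\langle\nabla c(u),v\rangle\mp|\langle\omega(u),v\rangle|$. We call $H$ continuously gH-differentiable if this holds on $\Omega$ and both endpoints are continuous in $u$ for each $v$.*

The vector $\omega(u)$ is determined only up to sign. Continuous gH-differentiability means that $\nabla c$ and $\omega\omega^T$ are continuous. The points of the open set $\mathcal R:=\{\omega\ne0\}$ are then called *regular*. Near a regular point, the sign can be chosen so that $\omega$ is continuous. We call $H$ *orientable* if this can be done on all of $\Omega$.

The gH-derivative is *$L$-Lipschitz* if both of its endpoints are $L$-Lipschitz in $u$ for every unit vector $v$. Local Lipschitz and Hölder conditions are defined similarly. We note that
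$$\min\{\|a-b\|,\|a+b\|\}\le\sqrt2\max_{\|v\|=1}\big||\langle a,v\rangle|-|\langle b,v\rangle|\big|,\tag{3}$$
as is seen by taking $v$ along $a$ and along the component of $b$ orthogonal to $a$.

**Lemma 1.** *If $H$ is continuously gH-differentiable, then $r$ is locally Lipschitz. Its total variation along a piecewise $C^1$ path $\sigma$ equals $\int|\langle\omega(\sigma),\sigma'\rangle|\,dt$.*

**Proof.** By (2), $r$ is continuous and has the locally bounded pointwise Lipschitz constant $\|\omega\|$. Hence $r$ is locally Lipschitz. Moreover, (2) gives $|(r\circ\sigma)'|=|\langle\omega(\sigma),\sigma'\rangle|$ almost everywhere. □

**Definition 2.** *A real function $\varphi$ on an open interval is a fold if, for every $t$, we have $|\varphi(t+h)-\varphi(t)|/|h|\to1$ as $h\to0$.*

Examples are $t$, $|t|$, and the distance to a nonempty locally finite set. As in Lemma 1, the variation of a fold over an interval equals the length of that interval. If $f\in C^1$ and $\varphi$ is a fold, then $r=\varphi\circ f$ satisfies (2) with $\omega=\nabla f$. In particular, $[f\vee g]$ is continuously gH-differentiable for $f,g\in C^1$, with derivative $[\langle\nabla f,v\rangle\vee\langle\nabla g,v\rangle]$.

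A *real tree* is a metric space in which any two points $a,b$ are joined by a unique arc $[a,b]$, and this arc is isometric to an interval. Two arcs of a real tree meet in an arc, in a point, or not at all. Any three points have a median, which lies on all three arcs between them. The next result is in [23] (Chapter 3).

**Lemma 2.** *Let $(T,\delta)$ be a connected metric space, and put $(x|y)_o:=\frac12(\delta(o,x)+\delta(o,y)-\delta(x,y))$. If $(x|z)_o\ge\min\{(x|y)_o,(y|z)_o\}$ for all $o,x,y,z$, then $T$ is a real tree.*

We identify $\mathbb R^2$ with $\mathbb C$ and recall a form of Whitney's example (see, [21,22]).

**Lemma 3.** *For each $\nu\in(0,1)$, there are an arc $\Gamma$ from $0$ to $1$ in the closed upper half-plane and a compactly supported $g_0\in C^{1,\nu}(\mathbb R^2)$ such that $\nabla g_0=0$ on $\Gamma$, $g_0(0)=0$, and $g_0(1)=1$.*

Here $\Gamma$ is the von Koch arc of dimension $1+\nu$. Its natural parametrization satisfies $|s-t|\le C|\psi(s)-\psi(t)|^{1+\nu}$ (see, [24]). Whitney's extension theorem [25] (Chapter VI) then extends the values $g_0(\psi(t))=t$ with zero gradient on $\Gamma$.

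## 3. Smooth Representations and the HS-Type Method for IVMOP

We consider the problem
$$\text{(IVMOP)}\qquad\text{Minimize }(H_1(u),\dots,H_m(u)),\quad\text{subject to }u\in\Omega,$$
where $H_k=[c_k-r_k,c_k+r_k]$. All interval-valued functions in this section are continuously gH-differentiable. The first-order model used in [10] is
$$\Phi(u,v):=\max_k\overline DH_k(u,v).$$
It determines the critical points, the search directions, and the *descent cones* $\{v:\Phi(u,v)<0\}$. Likewise, the descent cone of a family $\mathcal F\subseteq C^1(\Omega)$ at $u$ is $\{v:\langle\nabla F(u),v\rangle<0\text{ for all }F\in\mathcal F\}$.

**Definition 3.** *A family $\mathcal F\subseteq C^1(\Omega)$ represents the IVMOP if $\Phi(u,v)=\sup_{F\in\mathcal F}\langle\nabla F(u),v\rangle$ for all $u,v$. When $m=1$, we say that it represents $H$. The function $H$ is reducible if there is $f\in C^1(\Omega)$ with $\nabla f(u)=\pm\omega(u)$ at every $u$.*

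Thus, a reducible $H$ has the gH-derivative of $[c-f\vee c+f]$. If every $H_k$ is reducible, then $2m$ functions represent the IVMOP.

Our first theorem shows that there is no local obstruction at a regular point.

**Theorem 1.** *Every regular point $\bar u$ of $H$ has a neighborhood $U$ with the following property. There are a ball $B\subseteq\mathbb R^{n-1}$, an open interval $I$, a $C^1$ diffeomorphism $U\to B\times I$ with last coordinate $f$, and a fold $\varphi$ on $I$, such that*
$$\nabla f=\pm\omega\quad\text{and}\quad r=\varphi\circ f\quad\text{on }U.$$

**Proof.** Take $\bar u=0$ and choose $\omega$ continuous near $0$. We first show that the one-form $\omega$ is exact near $0$. This is clear for $n=1$.

*Case 1:* Let $n=2$. Choose coordinates $(x,y)$ with $\omega_2>0$ on a rectangle about $0$, and consider
$$y'=-\omega_1(x,y)/\omega_2(x,y).\tag{4}$$
Solutions exist by Peano's theorem, and $r$ is constant on their graphs by Lemma 1.

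Suppose that two solutions agree at $x_0$ and differ at $x_1$. From any point between them on the line $x=x_1$, follow a solution towards $x_0$ until it meets one of them. This shows that $r$ is constant on a vertical segment, which contradicts Lemma 1. Hence solutions are unique. Consequently, the solution $Y(x,y_0)$ with $Y(0,y_0)=y_0$ is continuous in $(x,y_0)$ and strictly increasing in $y_0$, and the graphs fill a neighborhood of $0$. Define
$$f(x,Y(x,y_0)):=\int_0^{y_0}\omega_2(0,t)\,dt.$$
We have $r(x,Y(x,y_0))=r(0,y_0)$, and total variation is unchanged by increasing reparametrization. Lemma 1 therefore gives
$$f(x,y)-f(x,\tilde y)=\int_{\tilde y}^y\omega_2(x,t)\,dt.$$
Thus $\partial_2f=\omega_2$. If $Y$ is the solution through $(x,y)$, then (4) yields
$$f(x+h,y)-f(x,y)=\int_{Y(x+h)}^y\omega_2(x+h,t)\,dt=\omega_1(x,y)h+o(h).$$
Hence $f\in C^1$ and $df=\omega$.

*Case 2:* Let $n>2$. Choose linear coordinates in which all components of $\omega$ are positive on a box about $0$. Case 1 applies at every point of every two-dimensional coordinate slice of the box. By subdivision, $\omega$ integrates to zero around every coordinate rectangle. Integration along paths parallel to the axes now defines $f$ with $df=\omega$.

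In all cases, the inverse function theorem provides the diffeomorphism. By Lemma 1, $r$ is constant on each slice $B\times\{t\}$, so $r=\varphi\circ f$. Applying (2) along a coordinate curve of $f$ shows that $\varphi$ is a fold. □

**Remark 1.** *A fold has one-sided derivatives $\pm1$, and they differ only at strict local extrema, of which there are countably many. Also, $r$ is differentiable outside $\mathcal R$. Hence the endpoints of $H$ are differentiable outside countably many $C^1$ hypersurfaces, on each of which the width of $H$ is constant.*

To join the local potentials, we need a tree. The following lemma adapts [18–20], and we prove it in the form required here.

**Lemma 4.** *Let $p$ be a continuous function on $\Omega\times\mathbb R^n$ of the form $p(u,v)=|\langle W(u),v\rangle|$. Let $\delta(x,y)$ be the infimum of $\ell(\sigma):=\int p(\sigma,\sigma')\,dt$ over polygonal paths in $\Omega$ from $x$ to $y$. Identifying points at $\delta$-distance zero gives a real tree.*

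**Proof.** Let $a,b:\Omega\to\mathbb R$ be Lipschitz for $\delta$. They are locally Lipschitz in the usual sense, and their derivatives at $u$ in a direction $v$ vanish whenever $p(u,v)=0$. Every plane through $u$ contains such a direction. Thus $da\wedge db=0$ almost everywhere on every plane. Green's formula on triangles and the convexity of $\Omega$ give
$$\oint a\,db=0\quad\text{on every closed polygonal path.}\tag{5}$$

Call a path from $x$ to $y$ *$\rho$-short* if its length is at most $\delta(x,y)+\rho$. We claim that each point $q$ of a $\rho$-short path $\sigma_1$ is within distance $\rho$ of any other path $\sigma_2$ from $x$ to $y$.

Put $\varepsilon:=\delta(q,\sigma_2)$, $a:=\max\{\varepsilon-\delta(q,\cdot),0\}$, and $b:=\delta(x,\cdot)$. Then $a=0$ on $\sigma_2$. The path $\sigma_1$ has length at least $\varepsilon$ on each side of $q$, so $\int_{\sigma_1}a\,d\ell\ge\varepsilon^2$. On $\sigma_1$, the measure $d\ell-db$ is nonnegative and has mass at most $\rho$. By (5),
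$$0=\int_{\sigma_1}a\,db\ge\varepsilon^2-\varepsilon\rho,$$
which proves the claim.

Next, fix $o$. We show that
$$(x|y)_o=\sup_\sigma\min_{q\in\sigma}\delta(o,q),\tag{6}$$
where $\sigma$ runs over polygonal paths from $x$ to $y$. On a $\rho$-short path, the triangle inequality gives $\delta(o,q)\ge(x|y)_o-\rho/2$. This proves one inequality.

For the other, let $h:=\min_\sigma\delta(o,\cdot)>2\rho$. Choose $\rho$-short paths $\sigma_x,\sigma_y$ from $o$ to $x,y$, and take $q\in\sigma_x$ with $\delta(o,q)=h-2\rho$. By the claim, some $q'\in\sigma_y\cup\sigma$ satisfies $\delta(q,q')\le\rho$. Since $h-3\rho\le\delta(o,q')<h$, we have $q'\in\sigma_y$. Therefore,
$$\delta(x,y)\le\delta(x,q)+\rho+\delta(q',y)\le\delta(o,x)+\delta(o,y)-2h+8\rho.$$
Letting $\rho\to0$ gives $h\le(x|y)_o$, and (6) follows.

Concatenating paths in (6) gives the inequality of Lemma 2. The quotient is a continuous image of $\Omega$, so it is connected and Lemma 2 applies. □

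We call $F\in C^1(\Omega)$ an *invariant* of $H$ if $\nabla F(u)$ is a scalar multiple of $\omega(u)$ for every $u$. We can now prove the main result.

**Theorem 2.** *For a continuously gH-differentiable $H$ on an open convex set $\Omega$, the following are equivalent.*

*(i) $H$ is reducible.*

*(ii) Two $C^1$ functions represent $H$.*

*(iii) Some family of $C^1$ functions, of any cardinality, represents $H$.*

*(iv) The function $\widehat H(u,z):=[z+c(u)-r(u),\,z+c(u)+r(u)]$ on $\Omega\times\mathbb R$ has the same descent cones as some family of $C^1$ functions.*

*(v) At each regular point, some invariant of $H$ has a nonzero gradient.*

**Proof.** If (i) holds, then $c\pm f$ give (ii) and (iii), and $z+c\pm f$ give (iv).

Suppose that (iii) holds. The closed convex hull of $\{\nabla F(u):F\in\mathcal F\}$ is then the segment with endpoints $\nabla c(u)\pm\omega(u)$. Hence the functions $F-c$ are invariants, and (v) holds.

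Suppose that (iv) holds. By Farkas' lemma, each member $F$ of the family satisfies
$$\nabla F=a(\nabla c+\omega,1)+b(\nabla c-\omega,1)$$
at each point, for some $a,b\ge0$. Thus $u\mapsto F(u,-c(u))$ is an invariant with gradient $(a-b)\omega$. At a regular $u$, the descent cone of $\widehat H$ is bounded by two distinct hyperplanes, so $a=b$ cannot hold for every $F$. This gives (v).

It remains to deduce (i) from (v).

*Step 1: Construction of a tree.* Choose countably many charts $(U_j,f_j,I_j,\varphi_j)$ from Theorem 1, invariants $F_j$ with $\nabla F_j\ne0$ on $U_j$, and nondegenerate compact intervals $J_j\subset I_j$, such that the sets
$$V_j:=\{u\in U_j:f_j(u)\in\operatorname{int}J_j\}$$
cover $\mathcal R$. After rescaling the $F_j$, the series $\sum_j\|\nabla F_j\|$ converges locally uniformly. Put
$$p(u,v):=|\langle\omega(u),v\rangle|+\sum_j|\langle\nabla F_j(u),v\rangle|.$$
Since the $F_j$ are invariants, Lemma 4 applies. Let $\pi:\Omega\to T$ be the projection onto the resulting tree. The functions $r$ and $F_j$ induce $1$-Lipschitz functions $\tilde r$ and $\tilde F_j$ on $T$.

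Two points of a slice $\{f_j=t\}$ of $U_j$ are joined by a $C^1$ path of zero $p$-length. By polygonal approximation, they have the same image in $T$. Hence $\pi=\iota_j\circ f_j$ on $U_j$, with $\iota_j:I_j\to T$ continuous. Every $\tilde F_i\circ\iota_j$ is $C^1$, and $\tilde F_j\circ\iota_j$ has a nonvanishing derivative. Thus $\iota_j$ is injective, and $A_j:=\iota_j(J_j)$ is an arc.

On any arc of $T$, let $\mu$ be the variation measure of $\tilde r$. Since $\tilde r\circ\iota_j=\varphi_j$ is a fold, $\iota_j$ carries Lebesgue measure on $J_j$ to $\mu$ on $A_j$.

*Step 2: Orientation of the arcs.* We claim that the $A_j$ can be oriented so that any two orientations agree on every common nondegenerate subarc. By a diagonal argument, it suffices to treat $A_1,\dots,A_N$.

Their union is a finite forest, whose vertices are the endpoints of the arcs and of their pairwise intersections. For an edge $e$ at a vertex $x$, let $\xi(x,e)\in\mathbb R^N$ be the outgoing derivative of $(\tilde F_1,\dots,\tilde F_N)$ at $x$ along $e$, with respect to $\mu$. By Step 1, this vector exists and is nonzero. Moreover, if $e,e'$ are consecutive edges of some $A_j$ meeting at $x$, then
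$$\xi(x,e')=-\xi(x,e).\tag{7}$$

Choose a linear functional $\Lambda$ that vanishes on none of these finitely many vectors, and put $\chi(x,e):=\operatorname{sign}\Lambda\xi(x,e)$. Since a forest has no cycles, there are signs $o(x)\in\{\pm1\}$ such that
$$o(x)\chi(x,e)=-o(y)\chi(y,e)\quad\text{for every edge }e=xy.$$
Direct each edge away from the endpoint at which this product is $+1$. By (7), one edge of $A_j$ enters and one leaves at each interior vertex of $A_j$. Hence each $A_j$ is a directed path, and the claim follows.

*Step 3: Integration.* For $a,b\in T$, define a function $s_{ab}$ on $[a,b]$ as follows. On the interior of a nondegenerate arc $[a,b]\cap A_j$, it equals $+1$ if the direction from $a$ to $b$ agrees with the orientation of $A_j$, and $-1$ otherwise. Elsewhere it equals $0$. By Step 2, this is a well-defined Borel function. Put
$$S(a,b):=\int_{[a,b]}s_{ab}\,d\mu.$$
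The function $S$ is antisymmetric and additive along arcs. Using medians, we get $S(a,b)+S(b,b')=S(a,b')$ for all $a,b,b'$. Also, $|S(a,b)|\le\delta(a,b)$, because $\tilde r$ is $1$-Lipschitz.

Fix $a\in T$ and let $f(u):=S(a,\pi(u))$. On $V_j$, we have $f=\pm f_j+\text{const}$. Thus $f$ is $C^1$ on $\mathcal R$, with $\nabla f=\pm\omega$. If $u\notin\mathcal R$, then $p(u,\cdot)=0$, and so
$$|f(u+z)-f(u)|\le\delta(u,u+z)=o(\|z\|).$$
Hence $\nabla f(u)=0$. Since $\|\nabla f\|=\|\omega\|$ is continuous, $\nabla f$ is continuous at such points as well. This proves (i). □

**Remark 2.** *Suppose that $H$ is not reducible, and consider all $F\in C^1$ satisfying $\langle\nabla F(u),v\rangle\in D_{gH}H(u,v)$ for all $u,v$. By (v), there is a regular point at which all of them have the same gradient $\nabla c$. The gH-derivative reports an uncertainty there that no such smooth scenario realizes.*

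The next theorem turns reducibility into a topological condition and identifies the regularity this requires.

**Theorem 3.** *(i) If the gH-derivative of $H$ is locally Lipschitz on $\Omega$, then $H$ is reducible if and only if it is orientable.*

*(ii) For every $\nu\in(0,1)$, there is an orientable $H$ on $\mathbb R^2$, with locally $\nu$-Hölder gH-derivative, that is not reducible.*

**Proof.** (i) A reducible function is oriented by $\nabla f$. Conversely, let $\omega$ be continuous. For $u'$ sufficiently close to a given $u$, we have $\|\omega(u')-\omega(u)\|\le\|\omega(u')+\omega(u)\|$. By (3), the pointwise Lipschitz constant of $\omega$ is locally bounded, so $\omega$ is locally Lipschitz.

By Theorem 1, its Jacobian is symmetric almost everywhere on $\mathcal R$. The Jacobian of a locally Lipschitz map vanishes almost everywhere on its zero set. Hence $\omega$ is curl-free in the sense of distributions. As $\Omega$ is convex, $\omega=\nabla f$ for some $f\in C^1$.

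(ii) Take $\Gamma$ and $g_0$ from Lemma 3, and let $M(\zeta):=\zeta/(1+\zeta)$. The set $K:=M^{-1}(\Gamma\setminus\{1\})$ is closed, connected and unbounded. It contains $0$ and lies in the closed upper half-plane.

Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,1/3]$ and $\chi=1$ on $[2/3,\infty)$. Put $g:=\chi\circ g_0\circ M$ and $g(-1):=0$. Then $g\in C^{1,\nu}$ and $\nabla g=0$ on $K$. Moreover, $g=0$ near $0$, and $g=1$ for large $|\zeta|$.

Choose a smooth $\kappa:\mathbb R\to\mathbb R$ such that
$$\kappa(\vartheta+2\pi)=-\kappa(\vartheta),\qquad\kappa=1\text{ on }[0,\pi],\qquad\kappa'<0\text{ on }(\pi,2\pi).$$
The expression $h(\zeta):=g(\zeta)\kappa(\arg\zeta)$ is defined up to sign, and it has a $C^{1,\nu}$ branch near every point. Hence $H:=[-|h|,|h|]$ has a locally $\nu$-Hölder gH-derivative, with $\omega=\pm\nabla h$. Note that $\omega=0$ on $K$.

Every loop that avoids $K$ has winding number zero about $0$, so $\arg\zeta$ has a continuous branch outside $K$. This branch makes $\omega$ continuous everywhere. Thus $H$ is orientable.

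Suppose that $f\in C^1$ and $\nabla f=\pm\omega$. On a large circle about $0$, we have $|\partial_\vartheta f|=|\kappa'(\vartheta)|$. The continuous function $\partial_\vartheta f$ therefore vanishes on $[0,\pi]$ and has constant sign on $(\pi,2\pi)$. Its integral around the circle is $\pm2$, which is impossible. □

We now turn to Algorithm 1 of [10], with $\Omega=\mathbb R^n$. Let $d(u)$ minimize $\Phi(u,v)+\frac12\|v\|^2$, and let $\alpha(u)$ be the minimum value. The function $\Phi(u,\cdot)$ is the support function of $\operatorname{conv}\{\nabla c_k(u)\pm\omega_k(u):1\le k\le m\}$, and $-d(u)$ is the least-norm point of this set. Hence
$$\Phi(u,d(u))=-\|d(u)\|^2=2\alpha(u),\qquad\Phi(u,v)\ge-\|d(u)\|\,\|v\|.\tag{8}$$

Write $d^{(s)}:=d(u^{(s)})$. The algorithm stops if $|\alpha(u^{(s)})|<\epsilon$. Otherwise, it uses $w^{(0)}=d^{(0)}$ or $w^{(s)}=d^{(s)}+\beta_sw^{(s-1)}$, where
$$\beta_s=\frac{-\Phi(u^{(s)},d^{(s)})+\Phi(u^{(s-1)},d^{(s-1)})}{\Phi(u^{(s)},w^{(s-1)})-\Phi(u^{(s-1)},w^{(s-1)})}.\tag{9}$$
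This quotient is replaced by zero if it is undefined or negative, or if its numerator is positive. For a fixed $\gamma\in(0,1)$, the step $\eta^{(s)}$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that
$$H_k(u^{(s)}+tw^{(s)})\ominus_{gH}H_k(u^{(s)})\le_{LU}\gamma t\,D_{gH}H_k(u^{(s)},w^{(s)})\quad\text{for all }k.\tag{10}$$
Finally, $u^{(s+1)}:=u^{(s)}+\eta^{(s)}w^{(s)}$. The following observation simplifies the analysis.

**Lemma 5.** *In this algorithm, $\beta_s=0$ for every $s$.*

**Proof.** Assume inductively that $w^{(s-1)}=d^{(s-1)}$, and suppose that $\beta_s>0$. The numerator in (9) must then be negative, so $\|d^{(s)}\|<\|d^{(s-1)}\|$. By (8), the denominator is at least $\|d^{(s-1)}\|(\|d^{(s-1)}\|-\|d^{(s)}\|)>0$. The quotient is therefore negative, a contradiction. □

This lemma does not concern the HS parameter of [13], whose numerator contains $\Phi(u^{(s-1)},d^{(s)})$. Our last theorem determines when the folds of Theorem 1 can obstruct the line search.

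**Theorem 4.** *(i) Let $\gamma\le1/2$. Suppose that the gH-derivatives of all $H_k$ are $L$-Lipschitz and that $c_1$ is bounded below. Then $\eta^{(s)}\ge\eta_0:=\min\{1,(1-\gamma)/L\}$, and the number of steps is at most*
$$\frac{c_1(u^{(0)})-\inf c_1}{2\gamma\eta_0\epsilon}.\tag{11}$$

*(ii) Let $\gamma>1/2$. There is $\theta\in(0,1)$ with the following property. For every sequence $\varepsilon_s\to0$ in $(0,1/3]$, there is a function $H$ on $\mathbb R$ such that*
$$H(u)\subseteq Q(u):=[(1-\theta)u^2,(1+\theta)u^2],\qquad D_{gH}H=D_{gH}Q,$$
*and the iterates from $u^{(0)}=1$, without the stopping test, satisfy $u^{(s)}\ge\varepsilon_s$ for all $s$. In particular, no iteration bound depends only on $m,n,\gamma,L,\epsilon$ and $c_1(u^{(0)})-\inf c_1$.*

*(iii) Let $\gamma\in(0,1)$. Suppose that $H_k=[f_k\vee g_k]$, where all $f_k,g_k$ have $L$-Lipschitz gradients, and that $c_1$ is bounded below. Then (11) holds with $\eta_0:=2^{-mq}\min\{1,(1-\gamma)/(2L)\}$, where $q:=\lceil\log_2(2/(1-\gamma))\rceil$.*

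**Proof.** By Lemma 5, the direction at an iterate $u$ is $d=d(u)$. Fix a component, drop its index, and write $D_{gH}H(u,d)=[-b,-a]$. By (8), $b\ge a\ge\|d\|^2$.

(i) Lemma 1 and the Lipschitz condition give
$$\Delta c+|\Delta r|\le-ta+\tfrac12Lt^2\|d\|^2,\qquad\Delta c-|\Delta r|\le\Delta c\le-t\,\frac{a+b}2+\tfrac12Lt^2\|d\|^2.$$
Since $\gamma\le1/2$, we have $(a+b)/2\ge\gamma b+(1-\gamma)a$. By (1), condition (10) therefore holds for all $t\le2(1-\gamma)/L$. Thus $\eta^{(s)}\ge\eta_0$. Each step lowers $c_1$ by at least $\gamma\eta_0\|d\|^2\ge2\gamma\eta_0\epsilon$, which proves (11).

(ii) Choose $\theta\in[3/4,1)$ such that $\lambda:=\gamma(1+\theta)-1>0$. Choose positive integers $N_0<N_1<\cdots$ such that $\varepsilon_s^2\le2^{-j-4}$ for $s>N_j$, and put $h_j:=\lambda2^{-j-3}/N_j$.

Let $Z$ consist of $0$ and, for each $j\ge0$, a finite partition of $[2^{-j-1},2^{-j}]$ with mesh at most $h_j$. The function $\varphi:=\operatorname{dist}(\cdot,Z)$ is a fold on $(0,\infty)$. It satisfies $0\le\varphi(y)\le y$ for $y\ge0$, and $\varphi\le h_j$ on $[0,2^{-j}]$. Define
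$$c(u):=u^2,\qquad r(u):=\theta\varphi(u^2).$$
Then (2) holds with $\omega(u)=2\theta u$ at every point, including $0$. Hence $H\subseteq Q$ and $D_{gH}H=D_{gH}Q$.

Here $d(u)=-2(1-\theta)u$, so a trial point is $u'=(1-\tau)u$ with $\tau=2(1-\theta)t\le1/2$. Put $y=u^2$ and $y'=(u')^2$. The lower inequality in (10) reads
$$(2\tau-\tau^2)y+|\Delta r|\ge2\gamma(1+\theta)\tau y.$$
Consequently, every accepted step satisfies
$$y'\ge y/4,\qquad 0<y-y'\le2\tau y\le|\Delta r|/\lambda.\tag{12}$$

Let $y_s:=(u^{(s)})^2$. By (12), the first $y_s$ not exceeding $2^{-j}$, if there is one, is at least $2^{-j-2}$. Each later step lowers it by at most $h_j/\lambda$. Thus $y_s\ge2^{-j-3}$ for all $s\le N_j$. Given $s$, take the least $j$ with $s\le N_j$. Then $\varepsilon_s^2\le2^{-j-3}\le y_s$, as required.

If $\varepsilon_s=1/3$ for arbitrarily many initial indices, then $|\alpha(u^{(s)})|\ge2(1-\theta)^2/9$ for all of those indices. This gives the last assertion of (ii).

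(iii) Name the two functions so that $\langle\nabla f(u),d\rangle=-a$ and $\langle\nabla g(u),d\rangle=-b$. For $t\le(1-\gamma)/L$,
$$\Delta f\le-\tfrac{1+\gamma}2ta,\qquad\Delta g\le-\tfrac{1+\gamma}2tb.$$
Both endpoints of $H$ thus fall by at least $\gamma ta$. For (10), it remains to check that one of them falls by at least $\gamma tb$.

Put $e:=g(u)-f(u)$. The increment of the lower endpoint is at most $\Delta g+\max\{e,0\}$, which suffices if $e\le(1-\gamma)tb/2$. If $e\ge tb$, the increment of the upper endpoint is $\max\{\Delta g,\Delta f-e\}\le-\gamma tb$. Therefore, this component can reject such a $t$ only if
$$\frac eb<t<\frac{2e}{(1-\gamma)b}.$$
This interval contains at most $q$ trial steps. Hence one of the $mq+1$ largest trial steps not exceeding $(1-\gamma)/L$ satisfies (10). We conclude as in (i). □

## 4. Illustrative Examples

The first example shows that the second alternative in Theorem 2 occurs for a problem with bounded level sets.

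**Example 1.** For $\zeta\in\mathbb C$, let $r(\zeta):=|\operatorname{Re}\zeta^{5/2}|$ and $G:=[-r,r]$. The function $G$ has a locally Lipschitz gH-derivative, with $\omega=\pm\frac52\overline{\zeta^{3/2}}$. This vector changes sign when continued around any circle about $0$. Thus $G$ is not reducible on any disc about $0$.

Now consider, on $\mathbb C\times\mathbb R$, the problem
$$\text{(P1)}\qquad\text{Minimize }[c-r,c+r],\qquad c(\zeta,z):=|\zeta|^4+z^2+z.$$
Near the origin, the smooth change of variables $(\zeta,z)\mapsto(\zeta,c)$ turns its objective into $\widehat G$. For $G$, the proof that (iv) implies (v) in Theorem 2 uses only the points $(\zeta,0)$. Hence no family of $C^1$ functions has the descent cones of (P1) on any neighborhood of the origin. Repeating the objective gives the same conclusion for every $m$.

The obstruction for $G$ is stable. If another function has a field $\tilde\omega$ with $\min\|\tilde\omega\pm\omega\|<5/2$ on the unit circle, then $\langle\tilde\omega,\omega\rangle\ne0$ there. An orientation of $\tilde\omega$ would orient $\omega$ on that circle. Therefore, the other function is not reducible either.

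The second example shows that "two or none" does not extend to "$2m$ or none".

**Example 2.** On $\mathbb C$, consider
$$\text{(P2)}\qquad\text{Minimize }([-r_1,r_1],[-r_2,r_2]),\qquad r_1:=|\operatorname{Re}\zeta^{5/2}|,\quad r_2:=|\operatorname{Im}\zeta^{5/2}|.$$
Away from $0$, use the local coordinates $\xi_1+i\xi_2=\zeta^{5/2}$. Then $\Phi(\zeta,\cdot)$ is the support function of the square $P(\zeta)$ with vertices $\pm\nabla\xi_1,\pm\nabla\xi_2$.

If four functions represented (P2), each of their gradients would be a continuous choice of a vertex. This is impossible, because each vertex changes sign around the unit circle.

Nevertheless, finitely many functions represent (P2). Fix $\zeta_0\ne0$ and a vertex. Place a small pyramid
$$\max\big\{\varepsilon-\max\{|\xi_1-a_1|,|\xi_2-a_2|\},\,0\big\}$$
so that $\zeta_0$ lies inside the face having that gradient, and mollify it in the coordinates $\xi$. We obtain a smooth function supported in $\{|\zeta-\zeta_0|<|\zeta_0|/2\}$. Its gradient lies in $P$ everywhere and equals the chosen vertex near $\zeta_0$.

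By compactness, finitely many such functions $F_i^0$ realize all vertices over $1\le|\zeta|\le4$. Put
$$F_i(\zeta):=\sum_{j\in\mathbb Z}32^{-j}F_i^0(4^j\zeta).$$
The summands have disjoint supports, $F_i=O(|\zeta|^{5/2})$, and $P(4\zeta)=8P(\zeta)$. Hence the $F_i$ are $C^1$ on $\mathbb C$ and represent (P2).

The last example shows that Theorem 1 needs continuity of the derivative.

**Example 3.** The radius $r(x,y):=\sqrt{x^2+y^4}$ satisfies (2) everywhere with $\omega\ne0$. Indeed, $\omega(0)=(1,0)$, and elsewhere $\omega=(x,2y^3)/r$. However, $r$ has a strict minimum at $0$, whereas the normal form would make it constant on a curve through $0$.

## 5. Conclusions and Future Research Directions

Continuously gH-differentiable objectives go beyond the form $[f\vee g]$ in two ways. Their radius can fold repeatedly, which leaves the derivative unchanged but destroys the complexity bound for the rule (10) exactly when $\gamma>1/2$. Their local potentials can also fail to join. For one objective on an open convex set, no family of smooth objectives then reproduces the derivative. For locally Lipschitz derivatives, this failure is precisely non-orientability. Thus the class studied in [10] is strictly larger than that of smooth MOPs, even at the level of descent cones, although its test problems do not show this.

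Theorems 2 and 3 treat one interval objective at a time. We have not characterized representability of $\Phi$ for $m\ge2$, and Example 2 shows that the components can interact. It would be interesting to know whether the least size of a finite representing family is bounded in terms of $m$. Another direction is to find the counterpart of Theorem 4 for Wolfe conditions based on the gH-difference.
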